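\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}

\newcommand{\Qc}{\mathsf{Q}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\CNT}{\mathrm{CNT}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{A Near-Tight Quantum Lower Bound for Playing One Episode of a Time-Dependent MDP Under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doriguello recently gave a quantum algorithm that finds an $\varepsilon$-optimal policy for a time-dependent Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$ using $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ queries to a generative model, for $\varepsilon\le\sqrt H$. A policy consists of $HS$ actions, whereas an agent that plays one episode from a given state needs only $H$ of them. We prove that this agent saves no more than polylogarithmic factors. If $S$ exceeds a constant, $A\ge2$, $H$ exceeds a fixed power of $\log S$ and $\varepsilon\le H/300$, then playing one episode with expected loss $\varepsilon$ has quantum query complexity $\widetilde\Theta(H^{2.5}S\sqrt A/\varepsilon)$. The same holds for time-dependent discounted MDPs, with the effective horizon in place of $H$. In the same parameter range, estimating the optimal value of one state takes $\widetilde\Omega(H^{1.5}S\sqrt A/\varepsilon)$ queries even for time-independent MDPs. Neither task therefore admits a polynomial quantum speedup in the number of states.
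\end{abstract}

\section{Introduction}

In reinforcement learning, an agent tries to collect reward from an environment that is usually modelled as a Markov Decision Process (MDP). When the agent has a simulator of the environment, the basic question is how many calls to it are needed in order to act well. The answer depends on the number of states $S$, the number of actions $A$, the horizon $H$ and the accuracy $\varepsilon$. Typically $S$ is by far the largest of these parameters.

Quantum algorithms improve the dependence on $A$, $H$ and $\varepsilon$~\cite{WSK,Luo,ADL}, and Doriguello~\cite{Dor} obtained the three improvements at once. All these algorithms remain linear in $S$. This is to be expected, since they output an action for every state. An agent, however, needs actions only at the states that it visits. One could hope that such an agent searches the states in superposition, as it does the actions, and pays $\sqrt S$ in place of $S$.

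We show that it cannot. For time-dependent MDPs whose horizon is at least polylogarithmic in $S$, the bounds of~\cite{Dor} are optimal in all four parameters, up to polylogarithmic factors, even for an agent that plays a single episode.

\subsection{Problem Setup}

An MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, known rewards $r_t(s,a)\in[0,1]$ and unknown kernels $p_t(\cdot|s,a)$. It is \emph{time-independent} if these do not depend on $t$. The \emph{return} of a trajectory is
\[
\sum_{t\ge0}\omega_t\,r_t(s_t,a_t),\qquad
\omega_t=\begin{cases}\mathbf 1[t<H]&\text{(finite horizon $H$)},\\ \gamma^t&\text{(discount factor $\gamma<1$)}.\end{cases}
\]
The effective horizon of a discounted MDP is $\Gamma=(1-\gamma)^{-1}$. We write $V_0^\pi(s)$ for the expected return of a policy $\pi$ from $s$, and $V_0^*(s)$ for its maximum over $\pi$. A policy is $\varepsilon$-optimal if $V_0^\pi(s)\ge V_0^*(s)-\varepsilon$ for every $s$.

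\paragraph{Quantum setting.} As in~\cite{WSK,Dor}, the kernels are given by unitaries
\[
\mathcal Q_{p_t}:|s\rangle|a\rangle|\bar0\rangle\mapsto\sum_{s'\in\mathcal S}\sqrt{p_t(s'|s,a)}\,|s\rangle|a\rangle|s'\rangle|\mathrm{garbage}(s,a,s')\rangle .
\]
A query is a controlled application of such a unitary or its inverse. Algorithms must work for every valid choice of these unitaries. Our lower bounds also allow queries in superposition over $t$.

\paragraph{One episode.} An \emph{agent} is given a start state $s_0$. At each time $t$ it sees $s_t$, makes queries to any of the oracles, and outputs a classical action $a_t$. The environment then draws $s_{t+1}\sim p_t(\cdot|s_t,a_t)$ free of charge. The agent keeps its quantum memory between steps. It is \emph{$\varepsilon$-optimal} if its expected return is at least $V_0^*(s_0)-\varepsilon$ on every MDP in the class considered. Its query complexity is the worst-case total number of queries in the episode. This is the online planning problem of Kearns, Mansour and Ng~\cite{KMN}, with quantum queries and unrestricted memory.

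\paragraph{One value.} The second task is to estimate the number $V_0^*(s_0)$ within $\varepsilon$, with probability at least $2/3$.

\subsection{Previous Works}

Classically, an $\varepsilon$-optimal policy costs $\widetilde\Theta(\Gamma^3SA/\varepsilon^2)$ samples for time-independent discounted MDPs~\cite{AMK,SWW,Li} and $\widetilde\Theta(H^4SA/\varepsilon^2)$ samples for time-dependent finite-horizon MDPs~\cite{Li,DMKV}. For a single start state, sparse sampling~\cite{KMN} removes the dependence on $S$ at a cost exponential in the horizon.

Wang et al.~\cite{WSK} gave quantum algorithms for time-independent discounted MDPs and a lower bound of order $\Gamma^{1.5}S\sqrt A/\varepsilon$. Finite horizons were treated by Ambainis, Doriguello and Lim~\cite{ADL} and by Luo et al.~\cite{Luo}, who proved the lower bound $\widetilde\Omega(H^{1.5}S\sqrt A/\varepsilon)$. For time-dependent MDPs, Doriguello~\cite{Dor} obtained the upper bounds $\widetilde O(H^{2.5}S\sqrt A/\varepsilon)$ for $\varepsilon\le\sqrt H$ and $\widetilde O(\Gamma^{2.5}S\sqrt A/\varepsilon)$ for $\varepsilon\le\sqrt\Gamma$. Quantum algorithms for a single value are known for nested expectations and stochastic game trees~\cite{SWB,Raat}. Their cost grows exponentially with the depth.

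The quantum lower bounds above concern algorithms that answer at all states. Their factor $S$ comes from placing an independent problem at each state, and this argument says little about one episode. An agent that is sent to one of these problems solves only that one. An agent that may choose among them can use Grover search and pay a factor $\sqrt S$.

\subsection{Our Results}

In the statements below, $C$ is a sufficiently large absolute constant, and we assume
\begin{equation}\label{eq:range}
S\ge C,\qquad A\ge2,\qquad H\ge\log^CS,\qquad 0<\varepsilon\le H/300.
\end{equation}
Each statement also holds for discounted MDPs, with $\Gamma$ replacing $H$ in both the assumptions and the bound.

\begin{result}\label{res:1}
Under~\eqref{eq:range}, playing one episode of a time-dependent MDP $\varepsilon$-optimally has quantum query complexity $\widetilde\Theta\big(H^{2.5}S\sqrt A/\varepsilon\big)$.
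\end{result}

\begin{result}\label{res:2}
Under~\eqref{eq:range}, playing one episode and estimating one value each require $\widetilde\Omega\big(H^{1.5}S\sqrt A/\varepsilon\big)$ queries for time-independent MDPs. If in addition $S\ge H$ and $\varepsilon\le H/\log^CS$, then estimating one value of a time-dependent MDP requires $\widetilde\Omega\big(H^{2}S\sqrt A/\varepsilon\big)$ queries.
\end{result}

The lower bounds hide only powers of $\log S$. Result~\ref{res:1} exceeds the lower bounds of~\cite{WSK,Luo} by a factor of the horizon, and it does so for a weaker task. Its upper bound is that of~\cite{Dor}, which we extend from $\varepsilon\le\sqrt H$ to every accuracy. Result~\ref{res:2} shows that the earlier lower bounds for a whole policy already hold for one number. It rules out algorithms with $S^{0.99}\operatorname{poly}(A,H,1/\varepsilon)$ queries for either task. Table~\ref{tab} compares the bounds.

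Some condition relating $H$ to $S$ is necessary. For $A=2$ and $\varepsilon=1$, sparse sampling makes $H^{O(H)}$ queries, which is $S^{o(1)}$ when $H=o(\log S/\log\log S)$. We do not claim that the horizon exponents in Result~\ref{res:2} are optimal in general. In particular, a factor $\sqrt H$ remains open for one value of a time-dependent MDP.

\begin{table}[t]
\centering
\caption{Quantum query bounds, up to polylogarithmic factors. The first row also holds for discounted MDPs, with $\Gamma$ in place of $H$. The cited bounds are quoted for small $\varepsilon$. The last two columns assume~\eqref{eq:range}, and the entry marked $\dagger$ also assumes $S\ge H$ and $\varepsilon\le H/\log^CS$.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Upper bound & \multicolumn{3}{c|}{Lower bound}\\ \cline{2-5}
Setting & Policy~\cite{Dor,WSK} & Policy~\cite{WSK,Luo} & One episode & One value\\ \hline\hline
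Time-dependent & $\frac{H^{2.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{1.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{2.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{2}S\sqrt A}{\varepsilon}\ \dagger$\\ \hline
Time-indep., finite & $\frac{H^{2.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{1.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{1.5}S\sqrt A}{\varepsilon}$ & $\frac{H^{1.5}S\sqrt A}{\varepsilon}$\\ \hline
Time-indep., discounted & $\frac{S\min\{\Gamma^{1.5}A,\,\Gamma^{2.5}\sqrt A\}}{\varepsilon}$ & $\frac{\Gamma^{1.5}S\sqrt A}{\varepsilon}$ & $\frac{\Gamma^{1.5}S\sqrt A}{\varepsilon}$ & $\frac{\Gamma^{1.5}S\sqrt A}{\varepsilon}$\\ \hline
\end{tabular}
\end{table}

\subsection{Review of Techniques}

We want one decision to require solving a separate problem at each of $\widetilde\Omega(S)$ states. The usual way of forcing this in query complexity is to take a parity. An MDP, however, combines values only by maxima and averages, and quantum algorithms speed up both operations.

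The building block is a maximum of many \emph{overlapping} averages. We take $n^{12}$ random subsets of $n$ bits, called tests, and ask whether some test contains only ones or every test contains at least a quarter of zeros. This takes $\Omega(n)$ quantum queries (Lemma~\ref{lem:tests}). It is a gap version of evaluating a formula in disjunctive normal form, a problem studied by Childs, Kimmel and Kothari~\cite{CKK}. The bounds $n^{1-\delta}$ that follow for polynomial-size formulas from~\cite{BS,She} would cost us a power of $S$, so we give a direct proof. It follows the algorithm in the Fourier basis and discards the components that know much about a planted test. This way of arguing comes from Belovs and \v Spalek~\cite{BS}, Belovs and Rosmanis~\cite{BR}, Zhandry~\cite{Zha} and, most closely, the transfer operators of Belovs~\cite{Bel}.

With two actions, choosing a test takes about $n^{12}$ states, which is far too many. We therefore arrange the blocks in a tree whose fan-outs shrink rapidly with the depth: a node with $n$ leaves below it has about $n^{1/12}$ children. If the tree has $N$ leaves, each stage then uses $O(N)$ states, and there are only $O(\log\log N)$ stages. Each stage loses a constant factor in the gap and in the query complexity, so the total loss is polylogarithmic. We call the resulting structure a \emph{selector} and its leaves \emph{exits} (Lemma~\ref{lem:selector}).

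The episode is divided into $m=\Theta(H/\log S)$ rounds. In each round the agent chooses one of two selectors, walks to an exit, and takes an action there that ends all further reward with probability $\widetilde O(1/H)$. Finding out whether an exit has a slightly safer action costs $\widetilde\Omega(H^{1.5}\sqrt A/\varepsilon)$ queries, as in the instances of~\cite{AMK,WSK}. Choosing the right selector costs $\widetilde\Omega(S)$ times as much. As in the classical bound of~\cite{DMKV}, time dependence lets us use fresh data in each round. A good agent chooses correctly in most rounds, and an error-correcting code turns this into a further factor $m$.

\section{Preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is to base 2. For a string $x\in\{0,1\}^n$, position $i$ is \emph{marked} if $x_i=1$.

\subsection{Quantum Computation}

For a partial Boolean function $f$, let $\Qc(f)$ be its quantum query complexity with error $1/3$. The composition $f\circ f'$ applies $f'$ to disjoint blocks of the input and then applies $f$ to the results. It is defined when all these evaluations are defined.

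\begin{fact}[Composition~\cite{HLS,Rei,LMRSS,Kim}]\label{fact:comp}
There is a constant $c_0\in(0,1]$ such that $\Qc(f\circ f')\ge c_0\Qc(f)\Qc(f')$ for all partial Boolean functions $f$ and $f'$.
\end{fact}

\begin{fact}[Search and counting~\cite{BBBV,NW}]\label{fact:count}
We have $\Qc(\OR_A)=\Omega(\sqrt A)$. For $0\le w<M$, let $\CNT_{M,w}$ equal $1$ on the $M$-bit strings of weight $w$ and $0$ on those of weight $w+1$. Then $\Qc(\CNT_{M,w})=\Omega\big(\sqrt{(w+1)(M-w)}\big)$.
\end{fact}

The next two facts are used only for the upper bound.

\begin{fact}[Mean estimation {\cite[Theorem~1.1]{KO}}]\label{fact:mean}
Given a unitary that samples a real random variable $X$, one can estimate $\mathbb EX$ within $\theta\sqrt{\operatorname{Var}X}$ with probability $1-\delta$, using the unitary and its inverse $O(\theta^{-1}\log(1/\delta))$ times.
\end{fact}

\begin{fact}[Maximum finding {\cite[Theorem~49]{vAGGW}}]\label{fact:max}
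Suppose that a unitary samples a pair (label, $X$) with $X$ real, and that $\Pr[X\ge x]\ge 1/A$ for some possibly unknown $x$. With $O(\sqrt A\log(1/\delta))$ uses of the unitary and its inverse, one obtains with probability $1-\delta$ a pair from the support whose value is at least $x$.
\end{fact}

\subsection{Background on Random Matrices and Codes}

\begin{fact}[Matrix Chernoff bound {\cite[Theorem~5.1.1]{Tro}}]\label{fact:chernoff}
Let $Y_i$ be finitely many independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le R$. Then $\mathbb E\|\sum_iY_i\|\le(e-1)\|\sum_i\mathbb EY_i\|+R\ln n$.
\end{fact}

We also use a standard consequence of the existence of good linear codes.

\begin{fact}\label{fact:code}
For every $m\ge400$ there is a partial Boolean function $G$ on $m$ bits such that $\Qc(G)\ge m/20$ and inputs with different values differ in more than $m/10$ positions.
\end{fact}
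\begin{proof}
Let $\mathcal C\subseteq\mathbb F_2^m$ be spanned by $\lfloor m/2\rfloor$ uniformly random vectors, and let $u$ be another random vector. At most $2^{0.47m}$ vectors have weight at most $m/10$. The probability that a nonzero one is orthogonal to $\mathcal C$ is at most $2^{0.47m-\lfloor m/2\rfloor}$. The probability that $u$ is within distance $m/10$ of $\mathcal C$ is at most $2^{-0.03m}$. Fix a choice for which neither event occurs, and let $G=0$ on $\mathcal C$ and $G=1$ on $u+\mathcal C$.

Under the uniform distribution on either set, any $\lfloor m/10\rfloor$ coordinates are uniformly distributed. The acceptance probability of a $\tau$-query algorithm is a polynomial of degree at most $2\tau$~\cite{BBCMW}. If $2\tau\le m/10$, it has the same average on both sets.
\end{proof}

\section{Hard Decisions from Few States}

This section constructs the part of our MDPs that is known to the agent. We have not optimised the constants.

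\begin{lemma}[Overlapping tests]\label{lem:tests}
There is a constant $c_1\in(0,1]$ with the following property. For every power of two $n\ge2$, there is a list of $n^{12}$ nonempty subsets of $[n]$, called tests, such that the partial function
\[
f_n(x)=\begin{cases}1&\text{if all positions of some test are marked},\\0&\text{if at least a quarter of the positions of every test are unmarked}\end{cases}
\]
satisfies $\Qc(f_n)\ge c_1n$.
\end{lemma}
\begin{proof}
Tests may be repeated, so a shorter list suffices. For $n$ below any fixed constant, the single test $\{0\}$ works. Assume then that $n$ is large, and set
\[
\nu=n/2,\qquad\lambda=\log\nu,\qquad k=80\lambda,\qquad K=\nu^{12},\qquad\beta=2^{-21}.
\]
Since $80e<2^8$, for large $\nu$ we have
\begin{equation}\label{eq:Lambda}
\sum_{j\le\lambda+1}\binom kj\le(80e)^{\lambda+1}\le\nu^8 .
\end{equation}

Identify $[n]$ with $[\nu]\times\{\pm1\}$. Independently for each $i\in[K]$, choose a uniformly random $k$-subset $T_i\subseteq[\nu]$ and uniformly random signs $(b_{i,v})_{v\in T_i}$. The $i$th test is $\{(v,b_{i,v}):v\in T_i\}$. We use only the inputs $x(y)$, for $y\in\{\pm1\}^\nu$, in which $(v,b)$ is marked exactly when $y_v=b$. A query to $x(y)$ can be made with one query to $y$.

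Let $B_i=\{y:y_v=b_{i,v}\text{ for all }v\in T_i\}$. Then $f_n(x(y))=1$ on every $B_i$. For any fixed tests and uniform $y$, Hoeffding's inequality shows that $f_n(x(y))=0$ except with probability $Ke^{-k/8}\le\nu^{-2}$. We show that a uniform $y$ is hard to distinguish from a uniform element of a random $B_i$.

\textbf{Step I: few tests have a large intersection with a small set.} Call $i$ \emph{heavy} for $Z\subseteq[\nu]$ if $|T_i\cap Z|\ge\lambda$. If $|Z|\le\beta\nu$, this has probability at most $\binom k\lambda\beta^\lambda\le\nu^{-13}$. The probability that at least $\nu$ indices are heavy for $Z$ is thus at most $(K\nu^{-13})^\nu=\nu^{-\nu}$. By a union bound, with probability at least $1-(2/\nu)^\nu$,
\begin{equation}\label{eq:heavy}
\text{every $Z$ with $|Z|\le\beta\nu$ has at most $\nu$ heavy indices.}
\end{equation}

\textbf{Step II: a bounded transfer operator.} Let $\mathcal F=L^2(\{\pm1\}^\nu)$ and $\mathcal F_i=L^2(B_i)$, each with the uniform probability measure, and let $R_i:\mathcal F\to\mathcal F_i$ be restriction. The characters $\chi_Z(y)=\prod_{v\in Z}y_v$ form an orthonormal basis of $\mathcal F$, and $R_i\chi_Z=\pm\chi_{Z\setminus T_i}$. By~\eqref{eq:Lambda}, at most $\nu^8$ sets with $|Z\cap T_i|\le\lambda+1$ share the same $Z\setminus T_i$. The Cauchy--Schwarz inequality gives
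\begin{equation}\label{eq:restrict}
\|R_iu\|^2\le\nu^8\|u\|^2\qquad\text{for }u\in\operatorname{span}\{\chi_Z:|Z\cap T_i|\le\lambda+1\}.
\end{equation}
Let $\Pi_i$ be the projector onto $\operatorname{span}\{\chi_Z:|Z\cap T_i|\le\lambda\}$, and define
\[
W:\mathcal F\to\bigoplus_{i\in[K]}\mathcal F_i,\qquad Wu=K^{-1/2}(R_i\Pi_iu)_{i\in[K]}.
\]
Then $W^\dagger W=\sum_iK^{-1}\Pi_iR_i^\dagger R_i\Pi_i$. The summands are independent, positive semidefinite, and of norm at most $\nu^{-4}$ by~\eqref{eq:restrict}. The operator $R_i^\dagger R_i$ is multiplication by $2^k\mathbf 1_{B_i}$, whose average over the signs is the identity. Since $\Pi_i$ does not depend on the signs, $\|\mathbb E\,W^\dagger W\|\le1$. Fact~\ref{fact:chernoff} in dimension $2^\nu$ gives
\[
\mathbb E\|W\|^2\le e-1+\nu^{-3}\le2.
\]
Hence $\|W\|\le2$ with probability at least $1/2$. Fix tests for which this and~\eqref{eq:heavy} both hold.

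\textbf{Step III: $W$ almost commutes with queries.} Let $X_v$ be multiplication by $y_v$, on $\mathcal F$ or on $\bigoplus_i\mathcal F_i$. It is unitary and commutes with restriction. Moreover,
\[
(X_v\Pi_i-\Pi_iX_v)\chi_Z=\big(\mathbf 1[|Z\cap T_i|\le\lambda]-\mathbf 1[|(Z\triangle\{v\})\cap T_i|\le\lambda]\big)\chi_{Z\triangle\{v\}}.
\]
The coefficient is nonzero only if the two intersection sizes are $\lambda$ and $\lambda+1$, in some order. In that case $i$ is heavy for $Z$, and $\chi_{Z\triangle\{v\}}$ lies in the subspace in~\eqref{eq:restrict}. So for $u=\sum_Z\hat u(Z)\chi_Z$ of degree at most $\beta\nu$,
\begin{equation}\label{eq:comm}
\|(X_vW-WX_v)u\|^2\le\frac{\nu^8}K\sum_Z|\hat u(Z)|^2\,\big|\{i:i\text{ is heavy for }Z\}\big|\le\nu^{-3}\|u\|^2 .
\end{equation}

\textbf{Step IV: the hybrid argument.} Consider an algorithm with workspace $\mathcal H$ that makes $\tau\le\beta\nu$ queries to $y$. Its state after $t$ queries, viewed as a function of $y$, is a unit vector $\psi_t\in\mathcal H\otimes\mathcal F$ of degree at most $t$. We have $\psi_{t+1}=U_{t+1}O\psi_t$, where $U_{t+1}$ is a unitary on $\mathcal H$, and $O$ applies either the identity or some $X_v$ according to the basis state of $\mathcal H$.

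The vectors $\phi_t=K^{-1/2}(R_i\psi_t)_i$ obey the same recursion, and $\phi_0=W\psi_0$ because $\psi_0$ is constant. Also,
\[
\phi_{t+1}-W\psi_{t+1}=U_{t+1}\big(O(\phi_t-W\psi_t)+(OW-WO)\psi_t\big).
\]
Applying~\eqref{eq:comm} to each basis state of $\mathcal H$ gives $\|(OW-WO)\psi_t\|\le\nu^{-3/2}$. Therefore $\|\phi_\tau-W\psi_\tau\|\le\nu^{-1/2}$.

Let $P$ be the accepting projector on $\mathcal H$. The acceptance probability is $p_0=\|P\psi_\tau\|^2$ for uniform $y$, and $p_1=\|P\phi_\tau\|^2$ for a uniform element of a random $B_i$. Since $P$ commutes with $W$,
\[
\sqrt{p_1}\le2\sqrt{p_0}+\nu^{-1/2}.
\]
If the algorithm computed $f_n$ with error $1/20$, we would have $p_1\ge0.95$ and $p_0\le0.05+\nu^{-2}$. This contradicts the last inequality for large $\nu$. Reducing the error from $1/3$ to $1/20$ costs a constant factor, so $\Qc(f_n)=\Omega(n)$.
\end{proof}

A \emph{selector} of depth $d$ is a set of states arranged in layers $0,\dots,d$. Layer $0$ consists of one \emph{root}, and the states in layer $d$ are the \emph{exits}. Each state other than an exit has two actions, and each action leads to a known distribution over the next layer.

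\begin{lemma}[Selectors]\label{lem:selector}
Let $N=2^L$ with $L\ge1$ an integer, and put $D=1+8\log L$ and $g=4^{-D}$. There is a selector of depth $12L$ with $N$ exits and at most $2^{12}DN$ states, together with a partial Boolean function $F$ of the markings $x\in\{0,1\}^N$ of its exits, such that:
\begin{enumerate}
\item[(a)] if $F(x)=1$, some policy reaches a marked exit with probability $1$;
\item[(b)] if $F(x)=0$, every strategy, possibly randomised and history-dependent, reaches an unmarked exit with probability at least $g$;
\item[(c)] $\Qc(F)\ge(c_0c_1)^DN$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_0=L$. While $L_i>0$, put $b_i=\lceil L_i/12\rceil$, $n_i=2^{b_i}$ and $L_{i+1}=L_i-b_i$. Since $L_{i+1}\le11L_i/12$ and $(12/11)^8>2$, the process stops after $I\le D$ stages. Consider the tree in which each node at depth $i<I$ has $n_i$ children. It has $2^{L-L_i}$ nodes at depth $i$ and $N$ leaves, which will be the exits. Define
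\[
F=f_{n_0}\circ f_{n_1}\circ\dots\circ f_{n_{I-1}}.
\]
Property (c) follows from Lemma~\ref{lem:tests} and Fact~\ref{fact:comp}.

Replace each node at depth $i<I$ by a binary decision tree in which $12b_i$ consecutive actions choose one of the $n_i^{12}$ tests. The last of these actions leads to a uniformly random child in the chosen test. The depth of the resulting selector is $\sum_i12b_i=12L$. Since $12b_i\le L_i+11$, stage $i$ uses fewer than $2^{L-L_i}2^{12b_i}\le2^{11}N$ states. With the exits, there are at most $2^{12}DN$ states.

An input in the domain of $F$ assigns a bit to every node of the tree. At a node with bit $1$, some test contains only children with bit $1$. Always choosing such a test proves (a). At a node with bit $0$, whichever test is chosen, the next node has bit $0$ with conditional probability at least $1/4$. This proves (b).
\end{proof}

\section{One Episode of a Time-Dependent MDP}

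In this section we prove Result~\ref{res:1}. In the lower-bound proofs for discounted MDPs we set $H=\lfloor\Gamma\rfloor$. Since $\gamma^{\Gamma-1}\ge1/e$, in both settings
\begin{equation}\label{eq:weights}
\omega_t\ge1/3\qquad\text{for all }t<H.
\end{equation}
In both settings, the assumptions~\eqref{eq:range} also imply $2\varepsilon\le H/144$.

\subsection{The Hard Instances}\label{sec:hard}

Let $N$ be the largest power of two for which the size bound in Lemma~\ref{lem:selector} is at most $(S-2)/2$. Let $d$, $g$ and $F$ be the depth, gap and function of the corresponding selector. Then
\[
N=\Omega(S/\log\log S),\qquad d=O(\log S),\qquad g\ge1/\log^{O(1)}S,\qquad \Qc(F)\ge S/\log^{O(1)}S.
\]
For an accuracy parameter $\eta\in(0,H/144]$, define
\[
\ell=d+2,\qquad m=\Big\lfloor\frac H{2\ell}\Big\rfloor,\qquad M=\Big\lfloor\frac{gmH}{5760\,\eta}\Big\rfloor,\qquad w=\Big\lfloor\frac M{6m}\Big\rfloor,\qquad q=\frac wM .
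\]
For $C$ large enough we have $gm\ge400$, and hence $m\ge400$ and $M\ge10$. Let
\[
\Phi=F\circ\OR_A\circ\CNT_{M,w}.
\]
An input $z$ to $\Phi$ consists of a string $z_{e,a}\in\{0,1\}^M$ for every exit $e$ and action $a$. Since $(w+1)(M-w)=\Omega(M^2/m)$, Facts~\ref{fact:comp} and~\ref{fact:count} give
\begin{equation}\label{eq:Phi}
\Qc(\Phi)=\Omega\Big(\Qc(F)\sqrt A\,\frac M{\sqrt m}\Big)\ge\frac{H^{1.5}S\sqrt A}{\eta\log^{O(1)}S}.
\end{equation}

\paragraph{States and rewards.} The MDP consists of a \emph{hub} $s_0$, an absorbing \emph{sink}, and two copies of the selector, called sides $0$ and $1$. Unreachable states are added to make the total exactly $S$. The reward is $0$ at the sink and $1$ elsewhere.

\paragraph{Transitions.} The action space is $[A]$. At the hub, action $a$ leads to the root of side $a\bmod2$. Inside a selector, $a$ acts as $a\bmod2$. Time $t$ belongs to \emph{round} $\lfloor t/\ell\rfloor$. For each round $\rho$ and side $b$, an instance specifies an input $z^{\rho,b}$ in the domain of $\Phi$. During round $\rho$, action $a$ at exit $e$ of side $b$ leads to the sink with probability $|z^{\rho,b}_{e,a}|/M$, and to the hub otherwise. Until it falls into the sink, the agent is thus at the hub at the first step of each round and at an exit at the last step.

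An action at an exit is \emph{safe} if this probability is $q$, and \emph{risky} if it is $q+1/M$. In the evaluation of $\Phi$, an exit is marked exactly when it has a safe action. Side $b$ is \emph{good} in round $\rho$ if $\Phi(z^{\rho,b})=1$. No agent has expected return above
\[
V^{\max}=\sum_{t\ge0}\omega_t(1-q)^{\lfloor t/\ell\rfloor}.
\]
By Lemma~\ref{lem:selector}(a), $V_0^*(s_0)=V^{\max}$ if every round has a good side.

\paragraph{Oracles.} At an exit, $\mathcal Q_{p_t}$ prepares a uniform superposition over $j\in[M]$, queries the $j$th bit of $z^{\rho,b}_{e,a}$, and writes the next state accordingly. The index $j$ and the bit are left as garbage. At all other states the oracle is a fixed unitary. A query to the MDP, even in superposition over $t$, therefore costs one query to the bits of the instance.

\paragraph{Simulated episodes.} In a \emph{simulated episode}, the agent uses the true oracles, but the environment always returns it from an exit to the hub. This environment can be run without queries. Every finite simulated history has positive probability in the true MDP, because $q+1/M<1$. The agent's query bound therefore applies to the simulation.

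\begin{lemma}\label{lem:play}
Suppose that an agent has expected return at least $V^{\max}-\eta$ on an instance. Let $Y$ be the number of rounds among the first $m$ of a simulated episode in which it chooses a side that is not good. Then $\Pr[Y\ge m/20]\le1/3$.
\end{lemma}
\begin{proof}
All expectations and probabilities written below refer to the simulated episode. Let $\kappa_\rho\in\{q,q+1/M\}$ be the sink probability of the exit action taken in round $\rho$. Let $J$ be the number of risky actions in the first $m$ rounds.

The true probability of a history that avoids the sink equals its simulated probability times $\prod(1-\kappa_\rho)$, where the product is over its completed rounds. So the true probability of being outside the sink at time $t$ is
\[
\mathbb E\prod_{\rho<\lfloor t/\ell\rfloor}(1-\kappa_\rho).
\]
This is always at most $(1-q)^{\lfloor t/\ell\rfloor}$. For $t\ge m\ell$ it is at most $(1-q)^{\lfloor t/\ell\rfloor}\,\mathbb Ee^{-J/M}$, since $1-q-1/M\le(1-q)e^{-1/M}$.

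There are at least $H/2$ times $t$ with $m\ell\le t<H$. Each of them has $\lfloor t/\ell\rfloor\le3m$, and so $(1-q)^{\lfloor t/\ell\rfloor}\ge1-3mq\ge1/2$. Together with~\eqref{eq:weights}, this gives
\[
\eta\ge\frac H{12}\,\mathbb E\big[1-e^{-J/M}\big].
\]
If $J\ge gm/40$, then $J/M\ge144\eta/H$. As $144\eta/H\le1$, this implies $1-e^{-J/M}\ge72\eta/H$. Hence
\begin{equation}\label{eq:J}
\Pr[J\ge gm/40]\le1/6.
\end{equation}

Now condition on the history up to and including the choice of side in some round. If that side is not good, then by Lemma~\ref{lem:selector}(b) the agent reaches an exit with only risky actions with probability at least $g$. Since $1-g(1-1/e)\le e^{-0.6g}$, induction over the rounds gives $\mathbb E\,e^{0.6gY-J}\le1$. On the event that $Y\ge m/20$ and $J<gm/40$, the exponent is at least $gm/200\ge2$. By Markov's inequality, this event has probability at most $e^{-2}<1/6$. Adding~\eqref{eq:J} completes the proof.
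\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:episode}
Assume~\eqref{eq:range}. Every $\varepsilon$-optimal agent for time-dependent MDPs with $S$ states, $A$ actions and horizon $H$ has query complexity at least
\[
\frac{H^{2.5}S\sqrt A}{\varepsilon\log^CS}.
\]
The same holds for discounted MDPs with $\Gamma$ in place of $H$.
\end{theorem}
\begin{proof}
Take $\eta=\varepsilon$. Let $G$ be the function on $m$ bits from Fact~\ref{fact:code}. Define the partial function $\SW$ by $\SW(1,0)=0$ and $\SW(0,1)=1$. We use the agent to compute $G\circ\SW\circ\Phi$.

An input to this function consists of strings $z^{\rho,b}$, for $\rho\in[m]$ and $b\in\{0,1\}$, such that each of these rounds has exactly one good side $u_\rho$. The required output is $G(u)$. For all later rounds, use a fixed string on which $\Phi=1$. Then $V_0^*(s_0)=V^{\max}$, so Lemma~\ref{lem:play} applies to the agent.

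Simulate the first $m$ rounds, and let $\tilde u\in\{0,1\}^m$ record the chosen sides. With probability at least $2/3$, the distance from $\tilde u$ to $u$ is less than $m/20$. In that case, a point in the domain of $G$ that is nearest to $\tilde u$ is within distance $m/10$ of $u$, and so has value $G(u)$. The agent's query complexity is therefore at least
\[
\Qc(G\circ\SW\circ\Phi)\ge c_0^2\,\frac m{20}\,\Qc(\Phi).
\]
The claim follows from~\eqref{eq:Phi} and $m=\Omega(H/\log S)$.
\end{proof}

The bound also applies, up to a constant, to algorithms that output an $\varepsilon$-optimal policy with probability $2/3$. Such a policy can be simulated repeatedly without queries, and a majority vote then recovers $G(u)$ with overall probability at least $0.6$.

\subsection{The Upper Bound at Every Accuracy}

For $\varepsilon\le\sqrt H$, the next theorem is due to Doriguello~\cite[Theorem~1]{Dor}. We use the algorithm of that paper without its one-sided correction. To cover larger $\varepsilon$, we apply the total-variance technique~\cite{AMK,SWW} directly to the computed values.

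\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. For a time-dependent MDP with horizon $H$, there is a quantum algorithm that, with probability $1-\delta$, outputs an $\varepsilon$-optimal policy and estimates $V_0^*$ within $\varepsilon$ at every state. Its query complexity is
\[
O\Big(\frac{H^{2.5}S\sqrt A}{\varepsilon}\log^2\frac{2HSA}\delta\Big).
\]
\end{theorem}
\begin{proof}
Let $\theta=\varepsilon/(4H^{3/2})$ and $V_H=0$. Suppose that $V_{h+1}:\mathcal S\to[0,H-h-1]$ has been computed. Let $\mu_h(s,a)$ and $\sigma_h(s,a)$ be its mean and variance under $p_h(\cdot|s,a)$, and let $Q_h=r_h+\mu_h$. For each $s$ we find $\pi_h(s)$ and $V_h(s)$ such that
\begin{equation}\label{eq:backup}
\max_a\Big\{Q_h(s,a)-\theta\sqrt{\sigma_h(s,a)}\Big\}\le V_h(s)\le Q_h(s,\pi_h(s))+\theta\sqrt{\sigma_h(s,\pi_h(s))}.
\end{equation}

To do so, apply Fact~\ref{fact:max} to the unitary that picks a uniform action $a$ and estimates $Q_h(s,a)$ by Fact~\ref{fact:mean}. If the estimates never failed, $K=O(\sqrt A\log(2HS/\delta))$ calls would give~\eqref{eq:backup} with probability $1-\delta/(2HS)$. If they fail with probability at most $\delta'$, then rotating each estimator's output onto its successful part changes the unitary by at most $\sqrt{2\delta'}$ in norm, as in~\cite{CdW,Dor}. The success probability thus changes by at most $2K\sqrt{2\delta'}$. We choose $\delta'$ to make this $\delta/(2HS)$. A union bound and a sum over $(h,s)$ give the stated probability and cost. Finally, we clip $V_h(s)$ to $[0,H-h]$. This preserves~\eqref{eq:backup}, because $Q_h$ takes values in that interval.

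Fix a start state and any policy, with trajectory $(s_h,a_h)$. Abbreviate $\mu_h=\mu_h(s_h,a_h)$ and $\sigma_h=\sigma_h(s_h,a_h)$. Put $U_h=H-V_h(s_h)$ and $\Sigma=\sum_{h<H}\mathbb E\sigma_h$. The left inequality in~\eqref{eq:backup} gives $U_h\le H-\mu_h+\theta\sqrt{\sigma_h}$. Both $U_h$ and $H-\mu_h$ lie in $[0,H]$, so $U_h^2\le(H-\mu_h)^2+2H\theta\sqrt{\sigma_h}$. Hence
\[
\mathbb E\sigma_h=\mathbb EU_{h+1}^2-\mathbb E(H-\mu_h)^2\le\mathbb EU_{h+1}^2-\mathbb EU_h^2+2H\theta\,\mathbb E\sqrt{\sigma_h}.
\]
Summing over $h$ and using $\sum_h\mathbb E\sqrt{\sigma_h}\le\sqrt{H\Sigma}$ gives $\Sigma\le H^2+\frac\varepsilon2\sqrt\Sigma$. As $\varepsilon\le H$, it follows that $\sqrt\Sigma\le2H$. So every policy satisfies
\[
\theta\sum_{h<H}\mathbb E\sqrt{\sigma_h}\le2\theta H^{3/2}=\varepsilon/2.
\]
Summing the left inequality in~\eqref{eq:backup} along an optimal policy now gives $V_0\ge V_0^*-\varepsilon/2$. Summing the right inequality along $\pi$ gives $V_0\le V_0^\pi+\varepsilon/2$. Both claims follow.
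\end{proof}

An agent that runs this algorithm with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2H)$, and then follows the resulting policy, is $\varepsilon$-optimal. For a discounted MDP, use the finite-horizon agent with accuracy $\varepsilon/2$, rewards $\gamma^tr_t$ and horizon $\lceil\Gamma\ln(2\Gamma/\varepsilon)\rceil$. The remaining steps contribute at most $\varepsilon/2$. Together with Theorem~\ref{thm:episode}, this proves Result~\ref{res:1}.

\section{Time-Independent MDPs and Single Values}

In this section we prove the two parts of Result~\ref{res:2}.

\begin{theorem}\label{thm:stationary}
Assume~\eqref{eq:range}. For time-independent MDPs with horizon $H$, every $\varepsilon$-optimal agent, and every algorithm that estimates $V_0^*(s_0)$ within $\varepsilon$ with probability $2/3$, has query complexity at least
\[
\frac{H^{1.5}S\sqrt A}{\varepsilon\log^CS}.
\]
The same holds for discounted MDPs with $\Gamma$ in place of $H$.
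\end{theorem}
\begin{proof}
Take $\eta=2\varepsilon$ in Section~\ref{sec:hard}. The MDP is time-independent when all rounds use the same strings.

For the first claim, use an input to $\SW\circ\Phi$ in every round. By Lemma~\ref{lem:play}, with probability at least $2/3$ the agent chooses the good side in most of the first $m$ simulated rounds. It therefore computes $\SW\circ\Phi$, which takes at least $c_0\Qc(\Phi)$ queries.

For the second claim, use the same input $z$ to $\Phi$ on both sides in every round. If $\Phi(z)=1$, then $V_0^*(s_0)=V^{\max}$. If $\Phi(z)=0$, no side is ever good, so $Y=m$ for every agent. Lemma~\ref{lem:play}, applied to an optimal policy, then shows that $V_0^*(s_0)<V^{\max}-2\varepsilon$. An estimate within $\varepsilon$ thus determines $\Phi(z)$. Both bounds follow from~\eqref{eq:Phi}.
\end{proof}

In the time-dependent case, a second selector can choose the time at which the first one is entered. Waiting states of this kind are also used in~\cite{DMKV}.

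\begin{theorem}\label{thm:value}
Assume~\eqref{eq:range}, $S\ge H$ and $\varepsilon\le H/\log^CS$. For time-dependent MDPs with horizon $H$, estimating $V_0^*(s_0)$ within $\varepsilon$ with probability $2/3$ has query complexity at least
\[
\frac{H^{2}S\sqrt A}{\varepsilon\log^CS}.
\]
The same holds for discounted MDPs with $\Gamma$ in place of $H$.
\end{theorem}
\begin{proof}
Keep the selector of Section~\ref{sec:hard}, with parameters $N,d,g,F$, and call it the lower selector. Let $N'$ be the largest power of two not exceeding $\min\{N,H/4\}$. Since $S\ge H$, we have $N'=\Omega(H/\log\log S)$. Lemma~\ref{lem:selector} gives an upper selector with parameters $N',d',g',F'$. The MDP consists of these two selectors and two absorbing states, a sink and a goal, padded to $S$ states. The start state is the upper root. The reward is $1$ at the goal at times $H/2\le t<H$, and $0$ otherwise.

Redefine $M=\lfloor gg'H/(21\varepsilon)\rfloor$, which is at least $2$ for large $C$, and $w=\lfloor M/2\rfloor$. Let $\Phi=F\circ\OR_A\circ\CNT_{M,w}$ as before, and let $(z^\rho)_{\rho\in[N']}$ be an input to $F'\circ\Phi$. The upper exit $\rho$ leads to itself at all times except $d'+\rho$, when it leads to the lower root. An agent that reaches this exit is therefore at a lower exit at time $t_\rho=d'+\rho+1+d$. At time $t_\rho$, action $a$ at the lower exit $e$ leads to the sink with probability $|z^\rho_{e,a}|/M$, and to the goal otherwise. At all other times the lower exits lead to the sink. As before, an oracle call costs one query to the input.

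For large $C$ we have $t_\rho+1\le H/2$ for all $\rho$. Reaching the goal is thus always worth $R=\sum_{H/2\le t<H}\omega_t$, and $R\ge H/7$ by~\eqref{eq:weights}. If $F'\circ\Phi$ equals $1$, Lemma~\ref{lem:selector}(a) gives $V_0^*(s_0)=R(1-w/M)$. If it equals $0$, then by Lemma~\ref{lem:selector}(b) every policy has probability at least $gg'$ of reaching a lower exit whose actions all have sink probability $(w+1)/M$. The optimal value is then smaller by at least $Rgg'/M\ge3\varepsilon$. An estimate within $\varepsilon$ therefore computes $F'\circ\Phi$. By Facts~\ref{fact:comp} and~\ref{fact:count} and Lemma~\ref{lem:selector}(c),
\[
\Qc(F'\circ\Phi)=\Omega\big(\Qc(F')\Qc(F)\sqrt A\,M\big)\ge\frac{H^2S\sqrt A}{\varepsilon\log^{O(1)}S}.\qedhere
\]
\end{proof}

\end{document}
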